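# A Short Proof of the Joint Feature Law in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The fraction of features that a random residual network leaves at zero on all of its inputs depends on the joint law of its terminal coordinates. The main limit theorem of *Rethinking Inactivity in Residual Networks* identifies this law when state width and depth grow at any relative rate and the branch width is arbitrary. We give a simpler proof of the full theorem. We run a second network with the same weights and reset the Gram matrix of every branch input to its predicted value. This network is exactly a Gaussian mixture, and the law of large numbers shows that the resetting has a vanishing effect. One discrete Gronwall inequality then transfers the limit to the original network. The proof uses no stopping times, maximal inequalities, characteristic functions or stochastic calculus. It also allows a singular input Gram matrix and test functions of quadratic growth.

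## 1 Introduction

A terminal ReLU feature is unused on a set of $N$ inputs when its $N$ preactivations are all nonpositive. Counting unused features therefore requires the joint distribution of a coordinate across inputs. Anonymous (2027), cited below as [RI], determines this distribution for Gaussian residual branches $B\phi(Ax)$. In the limit, each coordinate is its initial value plus an independent Gaussian vector whose covariance solves a matrix ODE. This is Theorem 4.1 of [RI], on which that paper's joint-limit calibration results rest.

The difficulty is feedback. The Gram matrix of the state sets the covariance of the next increment, and that increment changes the Gram matrix. The proof in [RI], the only earlier proof we know, first controls this random recursion by a stopped martingale argument. It then proves a central limit theorem for one and two coordinates.

We remove the feedback instead. If each branch input is normalized to have a deterministic Gram matrix, the branches become independent, and no recursion remains to be solved. It is then enough to check that the normalized network would have had nearly that Gram matrix anyway.

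The paper provides:

- A complete proof of Theorem 4.1 of [RI], with its three $L^2$ conclusions, arbitrary growth rates, branch width down to one, and only two moments of the input law (Theorem 3.1; Appendix A).
- A wider statement from the same proof. The input Gram matrix may be singular, the activation needs no lower variance bound, and all pseudo-Lipschitz tests are allowed.
- For completeness, the deduction of the scale inverses, Theorems 3.3 and 4.2 of [RI] (Corollary 4.1; Appendix B). Their monotonicity argument follows [RI].

No result of [RI] is assumed.

## 2 Model

**Architecture.** Fix $N$ and place the deterministic inputs in the columns of $X_0\in\mathbb R^{n\times N}$. The network is

$$X_{k+1}=X_k+\sigma B_k\,\phi(A_kX_k),\qquad \sigma=\frac a{\sqrt L},\qquad 0\le k<L. \tag{1}$$

The entries of $A_k\in\mathbb R^{m\times n}$ are $N(0,1/n)$, those of $B_k\in\mathbb R^{n\times m}$ are $N(0,1/m)$, and all are independent. Let $U_1,\dots,U_n\in\mathbb R^N$ be the rows of $X_0$ and $\nu_n$ their empirical law. The *silent fraction* $\widehat d_N$ is the proportion of rows of $X_L$ that lie in $(-\infty,0]^N$.

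**Branch activation.** The function $\phi$ acts entrywise, is $K$-Lipschitz, and has $\phi(0)=0$. For $C\succeq0$ and $g\sim N(0,I_N)$, put

$$\mathsf K_\phi(C)=\mathbb E\big[\phi(C^{1/2}g)\,\phi(C^{1/2}g)^{\mathsf T}\big].$$

This map is continuous, has positive semidefinite values, and satisfies $\operatorname{tr}\mathsf K_\phi(C)\le K^2\operatorname{tr}C$. Its diagonal entries are $v_\phi(C_{ss})$, where $v_\phi(q)=\mathbb E\phi(\sqrt q\,g_1)^2$. If $\phi\not\equiv0$, then $v_\phi(q)>0$ for all $q>0$.

**Covariance flow.** Let $U$ have a law $\nu$ on $\mathbb R^N$ with finite second moment. Define

$$C'(t)=\mathsf K_\phi(C(t)),\qquad C(0)=C_0:=\mathbb EUU^{\mathsf T},\qquad W(t)=C(t)-C_0. \tag{2}$$

For existence, extend $\mathsf K_\phi$ to symmetric matrices by applying it to their positive part. The extension is continuous with linear growth, so Peano's theorem gives a solution on $[0,\infty)$. Its derivative is positive semidefinite, so $C(t)\succeq C_0$ and it solves (2). We fix any solution; uniqueness will follow from the limit theorem.

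Write $\mu_t$ for the law of $U+W(t)^{1/2}g$, with $g$ independent of $U$. Its second-moment matrix is $C(t)$. In the notation of [RI], $\bar C_a(t)=C(a^2t)$, $W_a=W(a^2)$, and $\mu_{a^2}$ is the law of $U+G_a$.

**Norms and test functions.** The Euclidean and Frobenius norms are both written $|\cdot|$. For a possibly random $X\in\mathbb R^{n\times N}$ with rows $x_1,\dots,x_n$, set

$$\Gamma(X)=\frac{X^{\mathsf T}X}n,\qquad |X|_n=\frac{|X|}{\sqrt n},\qquad \|X\|=\big(\mathbb E|X|_n^4\big)^{1/4},\qquad \bar f(X)=\frac1n\sum_{i=1}^nf(x_i).$$

A function $f:\mathbb R^N\to\mathbb R$ is *pseudo-Lipschitz* if, for some constant $\ell$,

$$|f(x)-f(y)|\le\ell\,(1+|x|+|y|)\,|x-y|.$$

Examples are Lipschitz functions, the coordinate products $x_rx_s$, and $\mathrm{ReLU}(x_r)\,\mathrm{ReLU}(x_s)$.

## 3 The joint law from a normalized network

**Theorem 3.1.** *Let $n,L\to\infty$ at any relative rate, with $m=m_{n,L}\ge1$ arbitrary. Run (1) with coefficients $a_{n,L}\to a>0$, and suppose that $\nu_n\to\nu$ in 2-Wasserstein distance. Then*

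$$\bar f(X_L)\xrightarrow{L^2}\mu_{a^2}(f)=\mathbb Ef(U+G_a) \tag{3}$$

*in each of the following cases.*

*(i) The function $f$ is pseudo-Lipschitz. In particular, the terminal ReLU Gram entries converge in $L^2$.*

*(ii) The function $f$ is bounded, Borel and continuous $\mu_{a^2}$-almost everywhere. This includes every bounded continuous $f$.*

*(iii) The function $f$ is the indicator of $(-\infty,0]^N$, provided $\phi\not\equiv0$ and $C_0$ has positive diagonal. Thus $\widehat d_N\to D_N(a):=\mathbb P(U+G_a\le0)$ in $L^2$.*

Theorem 4.1 of [RI] assumes in addition that $C_0\succ0$ and $c_-q\le v_\phi(q)\le c_+q$ with $c_->0$. These assumptions imply the conditions in (iii), so Theorem 3.1 contains it. The case $N=1$ contains Theorem 3.2 of [RI].

### 3.1 Prescribing the Gram matrix of each branch input

We may assume $n\ge N$. Every $Y\in\mathbb R^{n\times N}$ then has a polar decomposition

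$$Y=\sqrt n\,O(Y)\,\Gamma(Y)^{1/2},\qquad O(Y)^{\mathsf T}O(Y)=I_N.$$

When $Y$ is rank deficient, complete $O(Y)$ by a fixed Gram–Schmidt rule, which makes it measurable. Put $t_k=k\sigma^2$. Using the same weights as in (1), define

$$Y_0=X_0,\qquad \widetilde Y_k=\sqrt n\,O(Y_k)\,C(t_k)^{1/2},\qquad Y_{k+1}=Y_k+\sigma B_k\,\phi(A_k\widetilde Y_k). \tag{4}$$

Only the branch input is normalized. By construction,

$$\Gamma(\widetilde Y_k)=C(t_k),\qquad |Y_k-\widetilde Y_k|_n=\big|\Gamma(Y_k)^{1/2}-C(t_k)^{1/2}\big|. \tag{5}$$

The limit law holds for this network at every layer.

**Proposition 3.2.** *In the setting of Theorem 3.1, every pseudo-Lipschitz $f$ satisfies*

$$\max_{k\le L}\ \mathbb E\big|\bar f(Y_k)-\mu_{t_k}(f)\big|^2\longrightarrow0.$$

The first identity in (5) makes the preactivations $A_k\widetilde Y_k$ independent of one another and of all the output matrices $B_j$. Given the preactivations, the rows of $Y_k-X_0$ are exactly independent Gaussians. Their covariance is a sum of $km$ independent matrices, with variance $O(1/(mL))$. This is why $m=1$ needs no separate treatment (Appendix A.2).

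### 3.2 Removing the normalization

The two networks are close whenever the normalization moves the second one only slightly.

**Proposition 3.3.** *For all $n\ge N$, $m,L\ge1$ and $a\ge0$,*

$$\|X_L-Y_L\|\le e^{9K^2a^2}\max_{k<L}\|Y_k-\widetilde Y_k\|.$$

The proof uses the symmetry $B_k\mapsto-B_k$, which makes the error added by a block quadratic in $\sigma$ (Appendix A.3).

The two propositions give the theorem. Proposition 3.2 with $f(x)=x_rx_s$ shows that $\Gamma(Y_k)$ is close to $C(t_k)$. By (5), the normalization is negligible. Proposition 3.3 then gives $X_L$ the same limit as $Y_L$ (Appendix A.4). Table 1 lists the steps that this argument replaces.

| Task | [RI], Appendices E.1–E.3 | This proof |
|---|---|---|
| Gram fluctuations | Conditional variance identity for a matrix martingale; maximal inequality | Variances of sums of independent terms |
| Feedback through depth | Local Lipschitz bound for $\mathsf K_\phi$, exit time, Euler scheme, Gronwall | Gronwall, using only that $\phi$ is Lipschitz |
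| Gaussian shape and independence of rows | Telescoped characteristic functions for one and two rows | Exact, given the preactivations of (4) |
| $L^2$ limit of the ReLU Gram matrix | Fourth moments of the trace, Wasserstein subsequences, uniform integrability | A special case of (i) |

Table 1: The corresponding steps of the two proofs.

## 4 Prescribing the silent fraction

Theorem 3.1 reduces the choice of residual scale to inverting the deterministic curve $D_N$.

**Corollary 4.1.** *Assume $C_0\succ0$ and $\phi\not\equiv0$.*

*(i) Suppose $\nu((0,\infty)^N)=1$, and either $N=1$ or $\phi(z)=\max(z,\beta z)$ with $0\le\beta<1$. Then $D_N$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1/2)$. Fix $d\in(0,1/2)$ and let $a_d=D_N^{-1}(d)$. Suppose the input arrays are strictly positive and $\nu_n\to\nu$ in 2-Wasserstein distance. Then the coefficient $a_{d,n}$ computed from $\nu_n$ exists and is unique for large $n$, and $a_{d,n}\to a_d$. With $\sigma=a_{d,n}/\sqrt L$, we have $\widehat d_N\to d$ in $L^2$ as $n,L\to\infty$, for arbitrary $m\ge1$.*

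*(ii) Suppose $\nu=N(0,C_0)$, $N\ge2$, and $\phi(z)=\max(z,\beta z)$ with $0\le\beta<1$. Then $D_N$ is a continuous increasing bijection from $(0,\infty)$ onto $(\mathbb P(U\le0),1/2)$. Each coordinate of $U+G_a$ is nonpositive with probability $1/2$.*

For one input, the added variance increases with $a$. For several inputs and a leaky ReLU, the correlations increase too, and a Gaussian comparison gives monotonicity (Appendix B).

## 5 Related work

**Joint width and depth limits.** The limit law and its inverses are due to [RI]. Hayou & Yang (2023) prove that width and depth limits commute for one-matrix ReLU branches with a Gaussian input embedding. Their proof passes through a stochastic differential equation and a McKean–Vlasov limit. Hayou (2024) extends the covariance result by a discrete-time argument, and we credit that work with the use of an auxiliary process with deterministic variances for such networks. Chizat (2025) identifies $mL$ as the effective width of two-matrix blocks. Chaintron et al. (2026a;b) obtain joint limits during training, for smooth activations and in a scaling where the initial branches have a vanishing total effect. In (1), that effect is the Gaussian displacement to be identified.

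**Comparison processes.** Driving an interacting system and a decoupled one with the same noise is the classical method of Sznitman (1991). The closest construction to (4) that we know is that of Reeves (2025), for iterative algorithms that reuse one Gaussian matrix. It orthonormalizes the vectors fed to the matrix, imposes a deterministic covariance, and bounds the error using the comparison process alone. Its general stability factor is exponential in the number of steps. Here the fresh symmetric weights give a factor independent of depth. Basteri & Trevisan (2022) combine a mean-square Lipschitz estimate, conditional Gaussianity and square roots of covariances for feedforward networks, and we use all three ideas.

**Normalized branches and standard tools.** For one input, Theorem J.1(i) of [RI] shows that RMS-normalized branches give an exact Gaussian mixture. There, normalization defines a separate architecture. Our observation is that a matrix version, with its target moving along the flow (2), proves the limit theorem for the unnormalized network. Pseudo-Lipschitz tests are standard in message passing (Bayati & Montanari, 2011). Inequality (7) is a weak form of that of Powers & Størmer (1970), and (11) is a case of the 2-smoothness of $L^4$ (see Pinelis, 1994). Both are proved below.

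## 6 Conclusion

The joint feature law follows from an exactly solvable normalized network and a stability estimate uniform in all three network dimensions. Because the argument compares states directly, it needs only continuity of the Gaussian kernel. This removes the localization in the earlier proof, and with it the assumption that the input Gram matrix is positive definite. The number of inputs remains fixed. We do not treat the finite-size rates, input-amplitude results or rank comparisons of [RI].

## A Proof of the joint law

### A.1 Three elementary inequalities

A centered Gaussian vector or matrix $\xi$ satisfies

$$\mathbb E|\xi|^4\le3\big(\mathbb E|\xi|^2\big)^2, \tag{6}$$

because $\mathbb E\xi_i^2\xi_j^2\le(\mathbb E\xi_i^4\,\mathbb E\xi_j^4)^{1/2}=3\,\mathbb E\xi_i^2\,\mathbb E\xi_j^2$.

Positive semidefinite $N\times N$ matrices satisfy

$$|P^{1/2}-Q^{1/2}|^4\le N\,|P-Q|^2. \tag{7}$$

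Indeed, take orthonormal eigenbases $(u_i)$ and $(v_j)$, with eigenvalues $p_i$ and $q_j$. The weights $w_{ij}=\langle u_i,v_j\rangle^2$ sum to $N$, and

$$|P^{1/2}-Q^{1/2}|^2=\sum_{i,j}w_{ij}(\sqrt{p_i}-\sqrt{q_j})^2\le\sum_{i,j}w_{ij}|p_i-q_j|\le\Big(N\sum_{i,j}w_{ij}(p_i-q_j)^2\Big)^{1/2}=\sqrt N\,|P-Q|.$$

Finally, let $f$ be pseudo-Lipschitz. Cauchy–Schwarz, first over rows and then over the randomness, gives

$$\big(\mathbb E|\bar f(X)-\bar f(Y)|^2\big)^{1/2}\le\ell\,\big(1+\|X\|+\|Y\|\big)\,\|X-Y\|. \tag{8}$$

The left side thus tends to zero whenever $\|Y\|$ stays bounded and $\|X-Y\|\to0$.

### A.2 Solving the normalized network

*Proof of Proposition 3.2.* Choose $T$ with $a_{n,L}^2\le T$ along the sequence, so that every $t_k$ lies in $[0,T]$. The quantity $|X_0|_n^2=\int|u|^2\,d\nu_n$ is bounded. All estimates below are uniform in $k\le L$.

**The exact law.** Put $Z_k=A_k\widetilde Y_k$ and condition on the weights of the blocks before $k$. By (5), $Z_k$ has $m$ independent $N(0,C(t_k))$ rows, and $B_k$ is independent of it. This conditional law of $(Z_k,B_k)$ is deterministic, while the earlier pairs are functions of the earlier weights. Hence $Z_0,B_0,\dots,Z_{L-1},B_{L-1}$ are mutually independent.

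Given all the $Z_j$, the matrix $Y_k-X_0=\sigma\sum_{j<k}B_j\phi(Z_j)$ therefore has independent $N(0,S_k)$ rows, with $S_k$ as below. Thus

$$Y_k\overset d=Y_k^*:=X_0+GS_k^{1/2},\qquad S_k=\frac{\sigma^2}m\sum_{j<k}\phi(Z_j)^{\mathsf T}\phi(Z_j), \tag{9}$$

where $G\in\mathbb R^{n\times N}$ is a standard Gaussian matrix independent of $S_k$.

**Averaging over branch units.** The matrix $S_k$ is a sum of $km$ independent terms $(\sigma^2/m)\phi(z)\phi(z)^{\mathsf T}$, one for each row $z$ of each $Z_j$. Since $|\phi(z)|\le K|z|$, (6) gives

$$\mathbb E|S_k-\mathbb ES_k|^2\le km\,\frac{\sigma^4}{m^2}\cdot3K^4\big(\operatorname{tr}C(T)\big)^2=O\Big(\frac1{mL}\Big).$$

Its mean $\sigma^2\sum_{j<k}\mathsf K_\phi(C(t_j))$ is a Riemann sum for $W(t_k)=\int_0^{t_k}\mathsf K_\phi(C(t))\,dt$. The mesh is at most $T/L$, and the integrand is uniformly continuous on $[0,T]$. Therefore $\mathbb E|S_k-W(t_k)|^2\to0$.

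Set $V_k=X_0+GW(t_k)^{1/2}$. Applying (6) given $S_k$, and then (7), yields

$$\|Y_k^*-V_k\|^4\le3\,\mathbb E\big|S_k^{1/2}-W(t_k)^{1/2}\big|^4\le3N\,\mathbb E|S_k-W(t_k)|^2\longrightarrow0.$$

Also, $\|V_k\|$ is bounded, by (6). By (8) and (9), it suffices to prove the proposition with $V_k$ in place of $Y_k$.

**Averaging over coordinates.** The rows of $V_k$ are independent, and row $i$ has the law of $U_i+\xi$ with $\xi\sim N(0,W(t_k))$. Hence

$$\operatorname{Var}\bar f(V_k)\le\frac1{n^2}\sum_i\mathbb E\big(f(U_i+\xi)-f(U_i)\big)^2\le\frac{\ell^2}{n^2}\sum_i\mathbb E\big[(1+2|U_i|+|\xi|)^2|\xi|^2\big]=O\Big(\frac1n\Big).$$

The mean of $\bar f(V_k)$ is $\mathbb Ef(U'+\xi)$, where $U'\sim\nu_n$ is independent of $\xi$. Couple $U'$ with $U$, independently of $\xi$, so that $\mathbb E|U'-U|^2\to0$. Then

$$\big|\mathbb E\bar f(V_k)-\mu_{t_k}(f)\big|\le\ell\,\mathbb E\big[(1+|U'|+|U|+2|\xi|)\,|U'-U|\big]\longrightarrow0$$

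by Cauchy–Schwarz. ∎

### A.3 Stability through depth

*Proof of Proposition 3.3.* Write

$$E=X_k-Y_k,\qquad H=X_k-\widetilde Y_k,\qquad \Delta=\sigma B_k\big(\phi(A_kX_k)-\phi(A_k\widetilde Y_k)\big),$$

so that $X_{k+1}-Y_{k+1}=E+\Delta$.

Given the earlier weights and $A_k$, the matrix $\Delta$ is centered Gaussian, and $|\Delta|_n^2$ has mean at most $K^2\sigma^2|A_kH|^2/m$. Given the earlier weights alone, $A_kH$ is centered Gaussian, and $|A_kH|^2/m$ has mean $|H|_n^2$. Two applications of (6) give

$$\|\Delta\|^4\le9K^4\sigma^4\|H\|^4. \tag{10}$$

Changing the sign of $B_k$ shows that $(E,\Delta)$ and $(E,-\Delta)$ have the same law. Moreover, with $\langle\cdot,\cdot\rangle_n$ the inner product of $|\cdot|_n$,

$$\frac{|E+\Delta|_n^4+|E-\Delta|_n^4}2=\big(|E|_n^2+|\Delta|_n^2\big)^2+4\langle E,\Delta\rangle_n^2\le\big(|E|_n^2+3|\Delta|_n^2\big)^2.$$

Take expectations and square roots, and use the triangle inequality in $L^2$:

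$$\|E+\Delta\|^2\le\|E\|^2+3\|\Delta\|^2. \tag{11}$$

Put $e_k=\|X_k-Y_k\|^2$ and $\delta=\max_{k<L}\|Y_k-\widetilde Y_k\|^2$. Since $\|H\|^2\le2(e_k+\delta)$, inequalities (10) and (11) give

$$e_{k+1}+\delta\le(1+18K^2\sigma^2)(e_k+\delta).$$

As $e_0=0$ and $L\sigma^2=a^2$, it follows that $e_L\le e^{18K^2a^2}\delta$. ∎

### A.4 Returning to the original network

*Proof of Theorem 3.1.* (i) Apply Proposition 3.2 to the functions $x_rx_s$, whose $\mu_t$-means are $C_{rs}(t)$. With (5) and (7), this gives

$$\max_{k\le L}\|Y_k-\widetilde Y_k\|^4\le N\max_{k\le L}\mathbb E|\Gamma(Y_k)-C(t_k)|^2\longrightarrow0.$$

In particular, $\|Y_L\|$ is bounded, because $\|\widetilde Y_L\|^2=\operatorname{tr}C(t_L)$. Proposition 3.3 gives $\|X_L-Y_L\|\to0$. By (8) and Proposition 3.2, $\bar f(X_L)-\mu_{t_L}(f)\to0$ in $L^2$. Finally, $t_L=a_{n,L}^2\to a^2$, and $t\mapsto\mu_t(f)$ is continuous by dominated convergence.

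(ii) Write $\mu=\mu_{a^2}$. The Lipschitz functions

$$f_j^-(x)=\inf_y\{f(y)+j|x-y|\},\qquad f_j^+(x)=\sup_y\{f(y)-j|x-y|\}$$

are bounded by $\sup|f|$, satisfy $f_j^-\le f\le f_j^+$, and converge to $f$ at its continuity points. Applying (i) to both gives

$$\limsup\big(\mathbb E|\bar f(X_L)-\mu(f)|^2\big)^{1/2}\le\mu(f_j^+-f_j^-).$$

The right side tends to zero as $j\to\infty$, by dominated convergence.

(iii) Each variance $W_{ss}(a^2)=\int_0^{a^2}v_\phi(C_{ss}(t))\,dt$ is positive. Thus $\mu$ gives no mass to the coordinate hyperplanes, which contain the boundary of the orthant, and (ii) applies. ∎

## B Inverting the limiting fraction

This appendix proves Corollary 4.1. Nothing in it is needed for Theorem 3.1.

### B.1 Uniqueness and continuity of the flow

Every law with finite second moment is a 2-Wasserstein limit of empirical laws $\nu_n$. For such inputs, Theorem 3.1(i) gives $\Gamma(X_L)\to C(a^2)$, whichever solution of (2) was fixed. The network does not depend on that choice, so the solution is unique.

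Solutions with convergent initial values are uniformly bounded and uniformly Lipschitz on compact intervals, since $\operatorname{tr}C(t)\le e^{K^2t}\operatorname{tr}C_0$. Every subsequential limit solves (2). By Arzelà–Ascoli and uniqueness, the solutions converge locally uniformly.

Hence $\mu_{a^2}$ is weakly continuous in $(a,\nu)$, with the 2-Wasserstein topology on $\nu$. When $a>0$, $C_0\succ0$ and $\phi\not\equiv0$, the orthant is a continuity set, as shown in Appendix A.4. At these points $D_N$ is jointly continuous in $(a,\nu)$.

### B.2 One positive input

Let $N=1$. Since $v_\phi$ is continuous and positive on $(0,\infty)$, the variance $w=W(a^2)$ increases strictly from $0$ to $\infty$. With $\Phi$ the standard normal distribution function,

$$D_1(a)=\mathbb E\,\Phi(-U/\sqrt w),\qquad a^2=\int_{C_0}^{C_0+w}\frac{dq}{v_\phi(q)}.$$

As $U>0$, the first expression increases strictly from $0$ to $1/2$. The second follows by separating variables in (2), and is the calibration formula of [RI].

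### B.3 Several inputs and a leaky ReLU

**Gaussian comparison.** Let $R$ be a positive definite correlation matrix and $p_R$ the density of $N(0,R)$. For $r\ne s$, Plackett's identity states that $\partial p_R/\partial R_{rs}=\partial_r\partial_sp_R$, where $R_{rs}=R_{sr}$ is treated as one variable (Plackett, 1954). Integrating over $\{x\le b\}$ expresses

$$\frac{\partial}{\partial R_{rs}}\mathbb P\big(N(0,R)\le b\big)$$

as the integral of $p_R$ over the face $\{x\le b:x_r=b_r,\ x_s=b_s\}$, which is positive. For $N=2$ this integral is $p_R(b)$. Positive definite correlation matrices form a convex set. The probability therefore increases strictly when some correlations increase and none decreases (Slepian, 1962). It also increases strictly in each $b_s$.

**Correlations along the flow.** Write $\phi(z)=\alpha z+\gamma|z|$ with $\alpha=(1+\beta)/2$ and $\gamma=(1-\beta)/2>0$, and put $\kappa=\alpha^2+\gamma^2$. For $Z\sim N(0,C)$, symmetry gives

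$$\mathsf K_\phi(C)=\alpha^2C+\gamma^2\big(\mathbb E|Z_rZ_s|\big)_{r,s}\succeq\alpha^2C.$$

Thus $W(t)\succ0$ for $t>0$.

For standard normals $\xi,\eta$ that are jointly Gaussian with correlation $c$, let $\psi(c)=\mathbb E[\phi(\xi)\phi(\eta)]/\kappa$. This function is continuous, with $\psi(1)=1$. It is nondecreasing, since Plackett's identity and integration by parts give $\kappa\psi'(c)=\mathbb E[\phi'(\xi)\phi'(\eta)]\ge0$ for $|c|<1$.

Put $q_s=(C_0)_{ss}$. By homogeneity, $C_{ss}(t)=q_se^{\kappa t}$, and each off-diagonal correlation $c(t)$ of $C(t)$ solves

$$c'=\kappa\big(\psi(c)-c\big)=\gamma^2\,\mathbb E\big(|\xi\eta|-\xi\eta\big).$$

The right side is positive for $c<1$, and $c(t)<1$ because $C(t)\succeq C_0\succ0$. Hence $c(t)$ increases strictly to $1$. The corresponding correlation of $W(t)$ is

$$\frac{\int_0^te^{\kappa\tau}\psi(c(\tau))\,d\tau}{\int_0^te^{\kappa\tau}\,d\tau}. \tag{12}$$

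This is a running average of a nondecreasing function with limit $1$. It is therefore nondecreasing with limit $1$.

**Positive inputs.** Given $U=u$, the event $U+G_a\le0$ has the form $\zeta\le b$. Here $\zeta$ is a centered Gaussian vector with unit variances and the correlations (12) at $t=a^2$, and

$$b_s=-\frac{u_s}{\sqrt{q_s(e^{\kappa a^2}-1)}}.$$

Each threshold increases strictly from $-\infty$ to $0$, so the conditional probability increases strictly in $a$. As $a\downarrow0$, it is at most $\Phi(b_1)\to0$. As $a\to\infty$, $\zeta-b$ converges in law to $(g_1,\dots,g_1)$, and the probability tends to $1/2$. Averaging over $U$ gives the monotonicity and endpoints in (i).

**Gaussian inputs.** Now $U+G_a\sim N(0,C(a^2))$, so each marginal is nonpositive with probability $1/2$. All off-diagonal correlations increase strictly from their initial values to $1$. The comparison at $b=0$ gives strict monotonicity. Weak convergence gives the endpoints $\mathbb P(U\le0)$ and $1/2$. With the continuity from Appendix B.1, this proves (ii).

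### B.4 Calibration from a finite array

For large $n$, the law $\nu_n$ has a positive definite second-moment matrix and is supported in $(0,\infty)^N$. Appendices B.1–B.3 apply to its curve $D_{N,n}$, so $D_{N,n}(a)=d$ has a unique root $a_{d,n}$.

Fix $0<a_-<a_d<a_+$. By Appendix B.1, $D_{N,n}(a_-)<d<D_{N,n}(a_+)$ for large $n$. Thus $a_-<a_{d,n}<a_+$, and so $a_{d,n}\to a_d$. The added covariances at these coefficients converge as well, again by Appendix B.1. Theorem 3.1(iii) with $a_{n,L}=a_{d,n}$ gives $\widehat d_N\to d$ in $L^2$. ∎
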